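# Finding the Tree in Time: Loss Tomography of Generic Finite-State Networks Without Spatial Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss tomography normally rests on an assumption limiting how losses on different links may depend on each other. We show that temporal structure can take its place. Our network is a finite-state Markov process, in which link buffers and a hidden environment interact arbitrarily, sampled by instantaneous multicast probes. For every interaction, and almost all values of two local traffic rates per link, the ranks of certain matrices of leaf probabilities obey exactly the product formula of independent links. They therefore reveal the tree and the buffer sizes. If in addition no two links change status simultaneously, and probing is Poisson or periodic without aliasing, then the entire joint loss process of the links is identifiable. Every strictly positive joint loss distribution is the marginal of a network identifiable in this sense. These are infinite data results, for which we also give consistent estimators.

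## Index Terms

Network tomography, spatial dependence, identifiability, multicast-trees, aggregated Markov processes, Hankel rank.

## I. INTRODUCTION

NETWORK tomography asks what can be learnt about the interior of a network from its edge. In the multicast loss problem, a source sends probes down an unknown tree and each receiver notes which ones arrive. One wants to know the tree, and the loss process on its links.

Both questions were answered for *classical* models, whose links are mutually independent [1], [2]. Real links share traffic and equipment. Bowden and Veitch [3] showed that the tree remains identifiable for almost all of their *Jump Independent* (JI) models, which allow dependent siblings but impose a conditional independence at every node. The link loss rates of JI models are not identifiable. Some spatial restriction is unavoidable in that setting, because the data is the outcome distribution of a single probe, and any positive distribution can be produced on any tree.

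An experiment, however, delivers a sequence of outcomes. We show that the sequence answers both questions with no independence relation among the links. We give each link $e$ a buffer of unknown size $K_e$, which drops probes when full. The buffers, together with an unknown environment, form an arbitrary finite Markov process. Our results are *generic* in a strong sense: the interaction can be anything at all, and only a local arrival rate and departure rate at each link need avoid a set of measure zero.

The first result concerns the tree. For a set $U$ of receivers, form a matrix whose rows are pasts of the observed sequence and whose columns are futures. Each entry is the probability of that past and future, with the present probe reaching all of $U$. Let $r(U)$ be its rank. We prove (Theorem 1) that generically

$$\frac{r(U)}{r(\emptyset)}=\prod_{e\in L(U)}\frac{K_e}{K_e+1},\tag{1}$$

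where $L(U)$ is the set of links leading to $U$. The right hand side is the passage probability of a classical model. The dependencies have disappeared from it, and classical inference applied to ranks returns the tree.

The second result concerns the losses. Suppose that no single event changes the status of two links, although the rate of each event may depend on the whole network. Suppose also that probing is Poisson, or periodic without aliasing. We prove (Theorems 3 and 4) that generically the observations determine the *joint law of all link loss processes*. This includes the behaviour of links at times when no probe can reach them. The proof is an algorithm, Masked Link Recovery, which rests on a linear independence property of the cuts of a tree (Lemma 4). No restriction on the one-time loss distribution is hidden here: every model considered in [3] is the marginal of a network to which the algorithm applies.

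Section II discusses the assumptions and earlier work, and Sections III and IV set up the framework. Section V recovers the tree and Section VI the loss process. Section VII examines the size and limits of the classes, Section VIII treats finite data, and Section IX concludes.

## II. MODELLING MOTIVATION AND EARLIER WORK

### A. Trading Space for Time

We assume only that each link has a state of its own. The transition rates are free. They can describe cross traffic moving between queues, shared lower layer links, congestion control, or a controller coupling distant parts of the network. With $K_e=1$ a link is simply on or off.

There is a price. The JI results need no Markov assumption and use only pairwise marginals, so ours do not contain them. Our matrices can be as large as the state space, and our main theorems carry no sample size bound. Like [1]–[3], we ignore the effect of probes on the network. We also treat a probe as seeing all links at one instant, and each logical link as having a single buffer.

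### B. Related Work

The closest work is [3], whose notions of measurement equivalence and topological determinism we carry over to processes. Cáceres et al. [1] correct loss estimates for sibling dependence using side information. Ghita et al. [4] allow dependence within known sets of links in a known topology. Arya et al. [5] infer temporal loss characteristics for independent links. The recent work [6] infers parameters of Jackson networks from records of entering and departing customers.

Our observations form a function of a Markov chain. The use of ranks for such processes goes back to Blackwell and Koopmans [7] and Gilbert [8], and ranks have long served to bound the numbers of hidden states of ion channels [9]. Lemma 1 below, and the use of similarity transformations to produce equivalent chains, are standard in this theory [8], [10]. The generic identifiability of hidden Markov models [11] does not apply here, because many hidden states emit the same symbol. Indeed the hidden chain is in general not identifiable (Proposition 2). What we add is that the ranks factorize over links, even when the chain is not a minimal representation, and that on a tree the hidden link states can be separated.

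The idea that dynamics can reveal more than snapshots appears in work on learning graphical models from Glauber dynamics [12], [13], which recovers dependencies among observed variables. Our short-window argument in Proposition 4 is in the same spirit. Requadt and Li [14] study coupled processes observed through their sum.

## III. NOTATION: TREES, NETWORKS AND PROBES

Let $T$ be a multicast-tree with links $L$ and receivers $R$, where $|L|=n$ and $|R|=m$. Every node other than the root and the receivers has at least two children. Write $R(e)$ for the set of receivers below link $e$. These sets are distinct and determine $T$. For $U\subset R$ put $L(U)=\{e:R(e)\cap U\ne\emptyset\}$.

Link $e$ has a buffer level $q_e\in\{0,\dots,K_e\}$, with $K_e\ge1$. It is *down* when $q_e=K_e$ and *up* otherwise. The state space is

$$\Omega=H\times\Sigma,\qquad \Sigma=\prod_{e\in L}\{0,\dots,K_e\},$$

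where the *environment* $H$ is any finite set. A *network* consists of $T$, the $K_e$, $H$, and an irreducible Markov generator $Q$ on $\Omega$. It runs in its stationary distribution, the row vector $\pi$. Its *link loss process* is the set $F(t)$ of links down at time $t$. A probe sent at time $t$ is missed by exactly the receivers in the *dark set* $\bigcup_{e\in F(t)}R(e)$.

Probes are sent with period $\Delta$, or at the points of an independent Poisson process of rate $\lambda$. The states seen by successive probes form a stationary Markov chain with transition matrix

$$P=e^{\Delta Q}\qquad\text{or}\qquad P=\lambda(\lambda I-Q)^{-1}.$$

The probing scheme is fixed and known. We observe only the sequence of dark sets, and until Section VIII we take its law as given.

Matrices act on column vectors in $\mathbb C^\Omega$, with standard basis $\delta_\omega$ and all-ones vector $\mathbf 1$. A *projection* is an idempotent matrix. We use four families of diagonal projections:

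- $D_S$ selects the states with dark set $S$;
- $X_U=\sum_{S\cap U=\emptyset}D_S$ selects those in which a probe reaches all of $U$;
- $E_F$ selects those whose set of down links is $F$;
- $\Lambda_k=\sum_{|F|=k}E_F$ selects *level* $k$.

For $\theta=(\alpha_e,\beta_e)_{e\in L}$, let $W(\theta)$ be the generator of purely local traffic. It raises $q_e$ by one at rate $\alpha_e$ if $q_e<K_e$, lowers it by one at rate $\beta_e$ if $q_e>0$, and changes nothing else. An *interaction* is any generator $G$ on $\Omega$ such that

$$Q(\theta)=G+W(\theta)$$

is irreducible for $\theta\in(0,\infty)^{2n}$. In a Jackson network with finite buffers, for instance, $W$ describes arrivals from and departures to the outside, and $G$ describes the transfers. "Almost every $\theta$" refers to Lebesgue measure on $(0,\infty)^{2n}$, so the local traffic may be arbitrarily faint compared with $G$.

## IV. MEASUREMENT EQUIVALENCE & THE OBSERVABLE ALGEBRA

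Two networks are *measurement equivalent* if their dark set sequences have the same law. A class is *topologically determinate* if measurement equivalent members have the same tree. Some networks must be excluded from any such class.

**Example 1.** Take any positive distribution of the dark set, and any tree with all $K_e=1$ and $|H|=1$. Define $\pi$ by dividing the probability of each dark set equally among the states producing it. Let $Q=\mathbf 1\pi-I$, so that the whole state is redrawn at rate one. The observed law is then the same for every tree.

Let $\mathcal A$ be the complex matrix algebra generated by $P$ and the $D_S$. A *word* is a finite, possibly empty, product of these generators. For each word $w$, the number $\pi w\mathbf 1$ is the probability of an observable event. Hence we know the Hankel matrix $(\pi uw\mathbf 1)_{u,w}$, indexed by pairs of words. Let $\bar V$ be the span of its columns.

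**Lemma 1** (Observable Realization). *There are a unital algebra homomorphism $Y\mapsto\bar Y$ from $\mathcal A$ to the operators on $\bar V$, a vector $\bar{\mathbf 1}$, and a functional $\bar\pi$, such that $\pi Y\mathbf 1=\bar\pi\bar Y\bar{\mathbf 1}$ for all $Y\in\mathcal A$. The observed law determines $\bar V$, $\bar{\mathbf 1}$, $\bar\pi$, $\bar P$ and every $\bar D_S$. Moreover $1\le\dim\bar V\le|\Omega|$.*

*Proof.* The map $\eta(v)=(\pi uv)_u$ takes $\mathcal A\mathbf 1$ onto $\bar V$, and its kernel is invariant under $\mathcal A$. So $\bar Y\eta(v)=\eta(Yv)$ defines a homomorphism. Let $\bar{\mathbf 1}=\eta(\mathbf 1)$ and let $\bar\pi$ read the entry at the empty word, so that $\bar\pi\bar{\mathbf 1}=1$. For a generator $Y$, the operator $\bar Y$ sends column $w$ to column $Yw$, a description involving only the Hankel matrix. ∎

We can now define the ranks in (1) precisely:

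$$r(U)=\operatorname{rank}\bar X_U=\operatorname{rank}\,(\pi uX_Uw\mathbf 1)_{u,w}.$$

Part of the environment may be unobservable, so $Y\mapsto\bar Y$ need not be injective. The next lemma lets us work without knowing which part.

**Lemma 2** (Inherited Projections). *Let $E$ be a projection, and let $B\in\mathcal A$ satisfy $B=EBE$ and be invertible on the range of $E$. Then $E\in\mathcal A$, and $\bar E$ has the same range and kernel as $\bar B$. If also $B=Y_1YY_2$ with $Y_1,Y,Y_2\in\mathcal A$, then $\operatorname{rank}\bar E\le\operatorname{rank}\bar Y$.*

*Proof.* The Cayley–Hamilton theorem on the range of $E$ gives $E=p(B)$ for a polynomial with $p(0)=0$. Thus $E\in\mathcal A$, $\bar E=p(\bar B)$ and $\bar B=\bar E\bar B\bar E$, so the ranges and kernels agree. Finally $\operatorname{rank}\bar B\le\operatorname{rank}\bar Y$. ∎

## V. RANK CLASSICAL NETWORKS

### A. The Rank Law

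**Definition 1** (Rank Classical (RC) networks). A network belongs to $\mathcal N_{\rm RC}$ if (1) holds for every $U\subset R$.

**Theorem 1** (Rank Law). *Fix any tree, buffer sizes, environment and interaction $G$, and any probing period or Poisson rate. Then $Q(\theta)\in\mathcal N_{\rm RC}$ for almost every $\theta$.*

The idea is that a rank counts states without weighting them, and under the counting measure on $\Sigma$ the links are independent. We first examine local traffic alone, regarding $W(\theta)$ and the $X_U$ as matrices on $\mathbb C^\Sigma$.

**Lemma 3** (Decoupled Links). *For some positive $\theta_0$, the matrix $W(\theta_0)$ is real symmetric with distinct eigenvalues $\mu_j$, and its real orthonormal eigenvectors satisfy $\phi_j^{\mathsf T}X_R\phi_k\ne0$ for all $j,k$.*

*Proof.* Consider one link with $\alpha_e=\beta_e=1$. Its generator is symmetric and tridiagonal, with ones next to the diagonal. By the three-term recursion, a solution of the eigenvalue equation which vanishes at $K_e$ vanishes everywhere. So the eigenvalues are simple, and the orthonormal eigenvectors have $\psi_a(K_e)\ne0$. There are at least two of them and $\sum_a\psi_a(K_e)^2=1$, so $|\psi_a(K_e)|<1$. In this basis the projection onto "up" has entries $1_{\{a=b\}}-\psi_a(K_e)\psi_b(K_e)$, all nonzero.

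Now set $\alpha_e=\beta_e=s_e$. Tensor products of the one-link eigenvectors diagonalize $W$, and their eigenvalues are distinct linear forms in $(s_e)$. Choose positive $s_e$ at which these forms take distinct values. As $X_R$ is the tensor product of the "up" projections, all its entries in this basis are nonzero. ∎

*Proof of Theorem 1.* We prove (1) on an open set where local traffic dominates, and then extend it analytically.

*Step 1: no interaction.* Let $Y$ be any of the matrices $X_U$ or $I-X_U$, and let $y$ be its rank on $\mathbb C^\Sigma$. Its matrix in the basis $(\phi_j)$ is symmetric, so it has a nonsingular principal submatrix on some index set $J(Y)$ of size $y$.

Put $\Pi_j=I_H\otimes\phi_j\phi_j^{\mathsf T}$ and $\Pi_J=\sum_{j\in J}\Pi_j$. Then:

(a) $\Pi_jX_R\Pi_kX_R\Pi_j$ is invertible on the range of $\Pi_j$, for all $j,k$;

(b) $\Pi_{J(Y)}Y\Pi_{J(Y)}$ is invertible on the range of $\Pi_{J(Y)}$, for each $Y$.

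Here (a) holds because the matrix equals $(\phi_j^{\mathsf T}X_R\phi_k)^2\Pi_j$.

*Step 2: weak interaction.* For $\theta$ near $\theta_0$ and $t$ large, $Q(t\theta)/t=G/t+W(\theta)$ is close to $W(\theta_0)$. Its spectrum lies in small discs about the $\mu_j$, contained in disjoint vertical strips. Redefine $\Pi_j$ as its spectral projection for the $j$th disc. These projections annihilate one another, sum to $I$, and are close to the old ones. Each assertion in (a) and (b) says that a matrix of the form $I-\Pi+B$ is invertible, so (a) and (b) persist.

Eigenvalues of $Q(t\theta)$ belonging to different discs give different eigenvalues of $P$. For Poisson probing this is because $z\mapsto\lambda/(\lambda-z)$ is injective. For periodic probing it is because their real parts differ. Each $\Pi_j$ is therefore a sum of spectral projections of $P$, and so lies in $\mathcal A$.

*Step 3: counting.* By (a) and Lemma 2, all the $\bar\Pi_j$ have the same rank $\rho$. Hence $r(\emptyset)=\rho|\Sigma|$, and $\rho\ge1$. Let $\sigma_U$ be the number of configurations in $\Sigma$ with all of $L(U)$ up. Applying (b) and Lemma 2 to $X_U$ and to $I-X_U$ gives

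$$r(U)\ge\rho\,\sigma_U,\qquad r(\emptyset)-r(U)\ge\rho\,(|\Sigma|-\sigma_U).$$

Both must be equalities. Thus $r(U)/r(\emptyset)=\sigma_U/|\Sigma|$, which is (1), on a nonempty open set of rates.

*Step 4: any interaction strength.* Each entry $\pi uX_Uw\mathbf 1$ is real analytic in $\theta$ on the connected set $(0,\infty)^{2n}$. Let $r^*(U)\le|\Omega|$ be the maximum of $r(U)$ there. Some minor of that size is not identically zero, so $r(U)=r^*(U)$ almost everywhere. The open set of Step 3 has positive measure, so the numbers $r^*(U)$ satisfy (1). ∎

### B. Topology Discovery from Ranks

**Theorem 2** (RC networks are topologically determinate). *Measurement equivalent networks in $\mathcal N_{\rm RC}$ have the same tree and the same buffer sizes, whatever their environments.*

*Proof.* By (1), for each $S\subset R$,

$$\log\frac{r(R\setminus S)}{r(R)}=\sum_{e:\,R(e)\subset S}\log\Big(1+\frac1{K_e}\Big).$$

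The left side is observable. Möbius inversion over subsets returns $\log(1+1/K_e)>0$ when $S=R(e)$ for a link $e$, and zero otherwise. ∎

In particular the rank analogue of the shared transmission of [3] is

$$\frac{r(\{i\})\,r(\{j\})}{r(\emptyset)\,r(\{i,j\})}=\prod_{e\in L(\{i\})\cap L(\{j\})}\frac{K_e}{K_e+1},$$

exactly as in a classical model. The grouping algorithms of [2], [3] therefore apply to it.

The proof of Theorem 1 used only that every link lies on some measured path. It holds equally for any finite family of paths whose up or down status is observed simultaneously, with $R(e)$ the set of paths using $e$. The inversion then returns the distinct columns of the routing matrix.

## VI. RECOVERING THE LINK LOSS PROCESS

The receivers see $D_S$, whereas the loss process is described by the finer projections $E_F$. Our aim is to show that each $E_F$ lies in $\mathcal A$, and to find $\bar E_F$.

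### A. Regular Networks

**Definition 2** (Asynchronous generators). A generator is *asynchronous* if each of its transitions changes the up or down status of at most one link.

A transition may still alter the environment and other buffer levels, and its rate may depend on the entire state.

**Definition 3** (Regular networks). An asynchronous network is *regular* if:

i) for $1\le k\le n$, the matrix $B_k=\sum_S D_S\Lambda_kQ\Lambda_{k-1}Q\Lambda_kD_S$ is invertible on the range of $\Lambda_k$;

ii) for $e\in F\subset L$, the matrix $E_FQE_{F\setminus e}QE_F$ is invertible on the range of $E_F$;

iii) for distinct $F,F'$ of equal size, the diagonal blocks $Q_{FF}$ and $Q_{F'F'}$ have no common eigenvalue.

The difficult condition is (i). It requires that states with the same dark set can be told apart through the level beneath them. The obstacle is that at low levels there are far more sets of $k$ links than of $k-1$ links. This is where the tree structure is needed.

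Let $\partial_e$ send a basis state with $q_e=K_e$ to the same state with $q_e=K_e-1$, and send all other basis states to zero. Put $\partial=\sum_e\partial_e$. The $\partial_e$ commute and square to zero, so any sum of them is nilpotent.

**Lemma 4** (Cuts Do Not Cancel). *For every nonempty $S\subset R$, the map $\partial$ is injective on the range of $D_S$.*

*Proof.* For a link $e$, let $V_e$ be the tensor product of the spaces $\mathbb C^{K_f+1}$, where $f$ runs over $e$ and its descendants. Let $\nabla_e$ be the sum of $\partial_f$ over these links. Let $C_e\subset V_e$ be spanned by the *cuts*: the configurations in which every path from the top of $e$ to $R(e)$ contains a down link. We first show by induction that

$$\nabla_e\ \text{ is injective on }\ C_e.\tag{2}$$

For a leaf link this is immediate. Otherwise number the child links $1,\dots,s$, where $s\ge2$, and put

$$V=V_1\otimes\dots\otimes V_s,\qquad C=C_1\otimes\dots\otimes C_s,\qquad \nabla=\nabla_1+\dots+\nabla_s.$$

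*Step 1: $\nabla^2$ is injective on $C$.* By induction $C_i\cap\ker\nabla_i=0$. So there is a projection $\Pi_i$ of $V_i$ onto $\ker\nabla_i$ which vanishes on $C_i$. Associate with $v\in V_i$ the vector-valued polynomial $\Pi_ie^{t\nabla_i}v$. This association is injective: if $j$ is largest with $\nabla_i^jv\ne0$, then the coefficient of $t^j$ is $\nabla_i^jv/j!$. Tensor products of injective maps are injective, so $g\in V$ is determined by the polynomial

$$\hat g(t_1,\dots,t_s)=\big(\Pi_1e^{t_1\nabla_1}\otimes\dots\otimes\Pi_se^{t_s\nabla_s}\big)g.$$

Suppose $g\in C$ and $\nabla^2g=0$. Since $g\in C$, the polynomial $\hat g$ vanishes whenever some $t_i=0$. Since $e^{\tau\nabla}g=g+\tau\nabla g$, the function

$$\tau\mapsto\hat g(t_1+\tau,\dots,t_s+\tau)$$

is affine. It vanishes at both $\tau=-t_1$ and $\tau=-t_2$. Hence $\hat g=0$ wherever $t_1\ne t_2$, and so identically. Thus $g=0$.

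*Step 2: adding link $e$.* Write $K=K_e$. An element of $C_e$ has the form $\sum_{j=0}^K\delta_j\otimes g_j$, with $g_K\in V$ and $g_j\in C$ for $j<K$. It lies in $\ker\nabla_e$ exactly when

$$\nabla g_K=0,\qquad g_K+\nabla g_{K-1}=0,\qquad \nabla g_j=0\quad(j<K-1).$$

These equations give $\nabla^2g_j=0$ for every $j<K$. By Step 1 those $g_j$ vanish, and then so does $g_K$. This proves (2).

*Step 3: a general dark set.* Choose $e$ with $R(e)$ maximal subject to $R(e)\subset S$. In any state with dark set $S$, all links strictly above $e$ are up, so the subtree at $e$ carries a cut. The range of $D_S$ therefore lies in $C_e\otimes V'$, where $V'$ accounts for the environment and the remaining links.

Write $\partial=\nabla_e+\nabla'$ accordingly. For nonzero $g\in C_e\otimes V'$, let $j$ be largest with $(\nabla')^jg\ne0$. This vector is still in $C_e\otimes V'$, so by (2)

$$(\nabla')^j\partial g=\nabla_e(\nabla')^jg\ne0.$$

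Hence $\partial g\ne0$. ∎

**Theorem 3** (Regularity is generic). *For every asynchronous interaction $G$, the network $Q(\theta)$ is regular for all positive $\theta$ outside the zero set of a nonzero polynomial.*

*Proof.* Clearly $Q(\theta)$ is asynchronous. Regularity consists of finitely many conditions $\Psi(Q)\ne0$, each $\Psi$ a homogeneous polynomial in the entries of $Q$. For (i) and (ii) it is a determinant, and for (iii) it is $\det(Q_{FF}\otimes I-I\otimes Q_{F'F'})$.

For each $\Psi$ it suffices to find one $\theta$, not necessarily positive, with $\Psi(W(\theta))\ne0$. Homogeneity then gives $\Psi(G+W(t\theta))\ne0$ for large $t$, so $\Psi(Q(\cdot))$ is a nonzero polynomial.

For (i) and (ii), set all rates equal to one. Then $W$ is symmetric and $\Lambda_{k-1}W\Lambda_k=\partial\Lambda_k$. The block of $B_k$ for the dark set $S$ is

$$(\partial\Lambda_kD_S)^{\mathsf T}(\partial\Lambda_kD_S),$$

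which is positive definite on the range of $\Lambda_kD_S$ by Lemma 4. The empty dark set does not occur when $k\ge1$. The matrix in (ii) equals $E_F$.

For (iii), choose $e\in F\setminus F'$, and set $\alpha_e=1$ and all other rates to zero. Then $W_{FF}=0$, while $W_{F'F'}$ is triangular with every diagonal entry $-1$. ∎

### B. Masked Link Recovery

Call a network *alias-free* if probing is Poisson, or if it is periodic and every eigenvalue of $Q$ has imaginary part of modulus less than $\pi/\Delta$ (here $\pi=3.14\ldots$). Reversible networks have real spectrum, so are alias-free at every period.

For an alias-free network, $Q=\lambda(I-P^{-1})$ or $Q=\Delta^{-1}\log P$, with the principal logarithm. Such a function of $P$ equals an interpolating polynomial in $P$, so $Q\in\mathcal A$. The minimal polynomial of $\bar P$ divides that of $P$, so the same formula gives $\bar Q$ from $\bar P$.

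The algorithm starts from the one situation the receivers recognize with certainty, that all links are up, and works outward a level at a time.

---

**ALGORITHM 1: Masked Link Recovery (MLR)**

**Input:** $\bar V,\bar\pi,\bar{\mathbf 1},\bar Q$ and the $\bar D_S$.

1. List the nonempty $S$ with $\bar\pi\bar D_\emptyset\bar Q\bar D_S\bar{\mathbf 1}>0$. Take these as the sets $R(e)$, and order them by inclusion to obtain $T$.
2. Set $\bar E_\emptyset=\bar\Lambda_0=\bar D_\emptyset$.
3. **For** $k=1,\dots,n$:
   - (a) Set $\bar\Lambda_{\ge k}=I-\sum_{j<k}\bar\Lambda_j$ and $\bar B_k=\sum_S\bar D_S\bar\Lambda_{\ge k}\bar Q\bar\Lambda_{k-1}\bar Q\bar\Lambda_{\ge k}\bar D_S$.
   - (b) Let $\bar\Lambda_k$ be the projection onto the range of $\bar B_k$ along its kernel.
   - (c) **If** $k=1$, set $\bar E_{\{e\}}=\bar\Lambda_1\bar D_{R(e)}$ for each $e$.
   - (d) **Otherwise** split the range of $\bar\Lambda_k$ into generalized eigenspaces $\mathcal V$ of $\bar\Lambda_k\bar Q\bar\Lambda_k$. Label each $\mathcal V$ by the union of the sets $F'$ with $|F'|=k-1$ and $\bar E_{F'}\bar Q\mathcal V\ne0$. Let $\bar E_F$ project onto the sum of the spaces labelled $F$, along the other spaces and $\ker\bar\Lambda_k$.

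**Output:** $T$, $\bar Q$ and all $\bar E_F$.

---

**Theorem 4** (Correctness of MLR). *For a regular alias-free network, MLR returns the true $T$ and $\bar E_F$, and for all $t_0<\dots<t_s$,*

$$\Pr\big(F(t_0)=F_0,\dots,F(t_s)=F_s\big)=\bar\pi\,\bar E_{F_0}e^{(t_1-t_0)\bar Q}\bar E_{F_1}\cdots e^{(t_s-t_{s-1})\bar Q}\bar E_{F_s}\bar{\mathbf 1}.\tag{3}$$

*Consequently, measurement equivalent regular alias-free networks have the same tree and the same law of the link loss process.*

*Proof.* The quantity in Step 1 is the stationary rate of transitions from level 0 to the dark set $S$. By asynchrony it vanishes unless $S=R(e)$ for some $e$. In that case it is positive, by (ii) with $F=\{e\}$. So $T$ is correct. Step 2 is correct because the dark set is empty exactly when all links are up.

Suppose that for all $|F|<k$ we have $E_F\in\mathcal A$ and have found $\bar E_F$. A transition changes the level by at most one. Hence $\Lambda_{\ge k}Q\Lambda_{k-1}=\Lambda_kQ\Lambda_{k-1}$, and likewise in the opposite order. Thus $B_k\in\mathcal A$, and Step 3(a) computes its image. By (i) and Lemma 2, $\Lambda_k\in\mathcal A$ and Step 3(b) is correct. Step 3(c) is correct because the $R(e)$ are distinct.

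Now let $k\ge2$. No transition joins two different down sets of the same size, so

$$Y=\Lambda_kQ\Lambda_k=\sum_{|F|=k}E_FQE_F.$$

By (iii), the characteristic polynomials $\chi_F$ of these blocks are pairwise coprime. So $E_F=p_F(Y)\Lambda_k\in\mathcal A$ for suitable polynomials $p_F$. The range of $\bar\Lambda_k$ is the direct sum of the ranges of the $\bar E_F$. These are $\bar Y$-invariant, and $\chi_F(\bar Y)\bar E_F=0$. Each generalized eigenspace $\mathcal V$ therefore lies in the range of exactly one $\bar E_F$.

It remains to check its label. Let $|F'|=k-1$. If $F'\not\subset F$, then $E_{F'}QE_F=0$ by asynchrony, so $\bar E_{F'}\bar Q\mathcal V=0$. If $F'\subset F$, then by (ii) and Lemma 2 the operator $\bar E_F\bar Q\bar E_{F'}\bar Q\bar E_F$ is injective on the range of $\bar E_F$, so $\bar E_{F'}\bar Q\mathcal V\ne0$. The label is thus the union of the $(k-1)$-subsets of $F$, which is $F$. This completes the induction.

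With the bars removed, (3) is the Markov property. All of its matrix factors lie in $\mathcal A$, so Lemma 1 gives (3). The input of MLR depends only on the observed law, which proves the last assertion. ∎

## VII. THE SIZE AND LIMITS OF THE CLASSES

### A. Size

Fix any set of allowed transitions containing those of $W$, and let $\mathcal O$ be the orthant of positive rates on it, assumed to give irreducible generators. By Theorem 1 and Fubini's theorem, for almost every $\theta$ almost every point of $\mathcal O+W(\theta)$ is RC. Letting $\theta\to0$ along a sequence shows that *almost every network in $\mathcal O$ is RC*. If the allowed transitions are asynchronous, Theorem 3 shows in the same way that almost every one is regular.

A class of full measure could still omit particular loss distributions of interest. The next result shows that no positive distribution is omitted.

**Proposition 1** (Every spatial law occurs). *Let $f$ be any strictly positive distribution on the subsets of $L$. Take $K_e=1$ and $|H|=1$. For sets $F,F'$ differing in one link choose $c_{FF'}=c_{F'F}>0$, and let the transition rates be $Q(F,F')=c_{FF'}/f(F)$. This network is reversible with stationary law $f$, and is regular for almost every $c$.*

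*Proof.* Detailed balance is immediate, and (ii) holds for all $c$. Each other condition is the nonvanishing of a polynomial in $c$, so it is enough to meet each one once.

For (i), take $c\equiv1$ and put $\Phi=\operatorname{diag}(f)$. The block of $B_k$ for $S$ is $\Phi^{-1}(\partial\Lambda_kD_S)^{\mathsf T}\Phi^{-1}(\partial\Lambda_kD_S)$, which is invertible on the range of $\Lambda_kD_S$ by Lemma 4. For (iii), the diagonal entries of $Q$ at two sets of equal size are nonzero linear forms in disjoint sets of variables. ∎

### B. Limits

Example 1 shows that Theorem 2 cannot hold for all networks. We now show that neither asynchrony nor the conditions (i)–(iii) can simply be removed from Theorem 4.

Both constructions use an invertible matrix $\Gamma$ which commutes with every $D_S$ and fixes $\mathbf 1$. If $Q'=\Gamma^{-1}Q\Gamma$ is an irreducible generator, its stationary law is $\pi\Gamma$ and all word probabilities are unchanged. So $Q$ and $Q'$ are measurement equivalent.

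**Proposition 2** (Simultaneous switching hides loss rates). *Let $m\ge2$, $K_e=1$ and $|H|=1$. Any class containing almost all generators on $\Omega$ contains two measurement equivalent networks with different link loss rates.*

*Proof.* Take a non-leaf link $e$. Let $\omega$ be the state in which only $e$ is down, and $\omega'$ the state in which exactly its children are down. They have the same dark set. Put $\Gamma=I+\epsilon\,\delta_\omega(\delta_{\omega'}-\delta_\omega)^{\mathsf T}$.

For small fixed $\epsilon>0$, there is a nonempty open set of generators $Q$ for which both $Q$ and $Q'$ have positive off-diagonal entries. Conjugation preserves null sets, so for almost every such $Q$ both belong to the class. Passing from $\pi$ to $\pi\Gamma$ moves mass $\epsilon\pi_\omega$ from $\omega$ to $\omega'$, which lowers the loss rate of $e$. ∎

**Example 2.** Take the tree with two receivers and three on-off links, numbered modulo 3, with $|H|=1$. Index level 1 by the link that is down, and level 2 by the link that is up. Let $M_s$ be the circulant with zero diagonal and $M_s(i,i\pm1)=1\pm s$, and fix $0<s<1$.

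Let $Q$ have rates $M_s$ from level 1 to level 2, rates $M_0$ back, and rate one for all other single switches. Let $\Gamma$ be $M_s^{-1}M_0$ on level 2, where every state has dark set $R$, and the identity elsewhere. Then $Q'$ is $Q$ with $M_s$ and $M_0$ exchanged. Both networks are asynchronous and they are measurement equivalent, but their loss processes differ. They violate (iii).

## VIII. FINITE DATA

Both identifiability results yield consistent estimators, with no prior bound on the buffers or the environment. The proofs for this section are in the Appendix.

**Proposition 3** (Consistency). *There is an estimator, based on one probe sequence, which for every network in $\mathcal N_{\rm RC}$ almost surely returns the true tree and buffer sizes from some point on. There is also one which, for every regular alias-free network, almost surely returns the true tree from some point on, together with estimates converging to the probabilities (3).*

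We make no claim that these estimators are efficient. For the tree alone, and asynchronous on-off links with bounded rates, Step 1 of MLR has an efficient local version that needs no genericity.

Write $ij|k$ if some link has $i,j\in R(e)$ and $k\notin R(e)$. These relations determine the branching structure of $T$, which can be built from them in polynomial time [15].

**Proposition 4** (Probe pairs). *Consider an asynchronous network with all $K_e=1$, whose paths have at most $d\ge2$ links. Suppose that in every state each link switches at total rate at most $b$, and each up link goes down at total rate at least $a>0$. Send non-overlapping pairs of probes at fixed times, with spacing $\tau=a/(8d^2b^2)$ within a pair. For each three receivers $i,j,k$, keep the first*

$$N_0=\big\lceil192\,(db/a)^2\log(m^3/\epsilon)\big\rceil$$

*pairs whose leading probe reaches all three. Declare $ij|k$ if, in more than $a\tau N_0/2$ of them, the trailing probe reaches $k$ but neither $i$ nor $j$. With probability at least $1-\epsilon$, the declared relations are exactly the true ones.*

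## IX. CONCLUSION

For finite-state Markov networks, spatial independence is not needed for identifiability. Whatever the interaction, almost every choice of local traffic rates makes the observed ranks those of a classical model, and so determines the tree. When links also change status one at a time and there is no aliasing, it determines the whole joint loss process, whose one-time distribution can be any positive law.

The main remaining question is statistical. We have a sample bound only for the tree, under the hypotheses of Proposition 4. It would be valuable to know which local interaction structures allow the loss process itself to be learnt from polynomially many probes. Extending MLR to logical links containing several buffers, and to probes which experience queueing delay, also remains open.

## APPENDIX

**Proof of Proposition 3.** We use a sieve argument of a standard kind (compare [16]). There are countably many shapes $(T,(K_e),|H|)$. For each shape, the regular alias-free networks form a relatively open subset of the closed cone of asynchronous generators. The RC networks form a finite union of locally closed sets, since irreducibility is relatively open and each $r(U)$ is bounded and lower semicontinuous. Either class is therefore an increasing union of compact sets $\mathcal C_1\subset\mathcal C_2\subset\cdots$, each involving finitely many shapes.

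Update the estimate whenever the number $N\ge4$ of probes is a power of two, and put $\ell=\lceil\log\log N\rceil$. Say that a network *fits* if its law of $\ell$ consecutive dark sets is at total variation distance less than $N^{-1/4}$ from the empirical law. Output a fitting network from the first $\mathcal C_j$ that contains one, or anything if there is none. Choosing from a fixed countable dense subset of $\mathcal C_j$ makes the rule measurable.

The true $P$ has positive entries, so the chain mixes geometrically. Each of the $2^{m\ell}$ block frequencies then has variance $O(\ell/N)$. By Markov's inequality, the true network fails to fit with probability

$$O\big(2^{m\ell}\sqrt\ell\,N^{-1/4}\big)=O(N^{-1/5}).$$

This is summable over powers of two. Almost surely, then, the truth eventually fits, and the estimates remain in one compact set. Every limit point belongs to the class and has the true block laws of all lengths. Theorem 2 or Theorem 4 applies to it. The compact set has finitely many shapes and the probabilities (3) are continuous in $Q$, so the claims follow. ∎

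**Proof of Proposition 4.** Condition on the entire history up to a retained leading probe. At that time all of the at most $3d$ links leading to $i,j,k$ are up.

Suppose $ij|k$ holds, with witnessing link $e$. The counted outcome occurs if $e$ goes down and there is no other switch among these links during the next $\tau$ time units. This has probability at least

$$a\tau e^{-3db\tau}\ge\tfrac34a\tau,$$

because $3db\tau\le3/16$.

Suppose instead that $ij|k$ fails. The counted outcome then requires two different links to be down among the at most $2d$ leading to $i$ or $j$. By asynchrony this takes two transitions, so it has probability at most $(2db\tau)^2/2=a\tau/4$.

These bounds hold conditionally on the past, so each count can be compared with a binomial variable. Chernoff's inequalities bound the error probabilities in the two cases by $e^{-a\tau N_0/24}$ and $e^{-a\tau N_0/12}$. Both are at most $\epsilon/m^3$, and there are fewer than $m^3$ decisions. ∎
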